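# A dichotomy for receding-horizon control in periodic routing games with linear prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon schemes for infinite-horizon aggregative games handle players with different periods by planning over the least common multiple $T$ of the periods. We study when this cost can be avoided, for routing games with price-taking players, linear link prices and periodic external traffic on an arbitrary fixed network. Convergence is measured by the distance of the strategy from the set of periodic equilibria. The answer depends on whether the paths of the network are linearly independent. If they are, a possibly slow controller stays within $\varepsilon$ of an equilibrium, using memory polynomial in the size $n$ of the game and in $\log(1/\varepsilon)$. If they are not, determining an equilibrium action is EXPTIME-complete, even with unary data. In that case no deterministic multitape controller always settles to accuracy $1/4$ within $T^{1-\alpha}\mathrm{poly}(n)$ operations, for any $\alpha>0$, and polynomial memory suffices if and only if PSPACE = EXPTIME. For a common period, the same condition separates polynomial from exponential worst-case settling time of the better-response scheme of Fele, De Paola, Angeli and Strbac. The hard case includes two links in series, with no route choice and no external traffic.

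## 1. Introduction

This paper concerns self-interested agents that repeat a task forever and pay prices determined by the aggregate use of shared resources. Data transmission and the charging of electric vehicles are typical cases. Fele et al. (2018) modelled such situations as infinite-horizon aggregative games and gave conditions under which a receding-horizon scheme steers the players to the set of periodic equilibria. The scheme stores a plan for one period, rotates it at every step and lets the players improve it.

Two questions determine whether such a scheme can be used. The first is how long it takes, since the convergence theorem gives no rate. The second is what to do when the periods differ. Remark 5 of that paper proposes to plan over their least common multiple $T$, but twenty players whose periods are the first twenty primes already give $T>10^{26}$. Each task interacts directly only with those that overlap it in time, so one may hope that a better scheme could work with a much shorter plan. We address both questions for the routing game that is the main application of their framework.

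The rest of this section reviews earlier work and lists the results. Section 2 defines the game and describes its equilibrium sets. Section 3 introduces the control schemes and states the two main theorems, which are proved in the appendices. Section 4 treats two links in series, and Section 5 concludes.

### 1.1. Relevant work - Aggregative games and receding horizon control

Price-based coordination of flexible demand over one finite horizon is well understood (Ma et al., 2013; Gan et al., 2013). For routing, it rests on the convex potential of Beckmann et al. (1956). Fele et al. (2018) moved to an infinite horizon with periodic, unaligned task windows. Recent studies of receding-horizon games concentrate on closed-loop stability and equilibrium selection (Salizzoni et al., 2026; Tatarenko and Bemporad, 2026). We know of no earlier lower bound on the resources needed to reach equilibrium with heterogeneous periods. A notion of linearly independent routes appears in Milchtaich (2006), where it governs the Pareto efficiency of static equilibria.

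### 1.2. Relevant work - Complexity of periodic problems

Feasibility of periodic real-time tasks is coNP-hard (Leung and Merrill, 1980; Baruah et al., 1990; Bonifaci et al., 2012). Many periodic problems with discrete choices are PSPACE-complete (Orlin, 1981), including pinwheel scheduling (Fotakis et al., 2026). The game studied here is convex and has no discrete choices, yet it reaches EXPTIME.

Our proofs borrow three ideas. The row, column and layer arrangement in Lemma 7 adapts the representation of polytopes by three-way tables of De Loera and Onn (2006). Its realization by lines in three directions is related to discrete tomography (Gardner et al., 1999). The storage of a tape in the digits of a number follows Siegelmann and Sontag (1995); Balaji et al. (2019) used long numbers in a similar way to prove that finite-horizon Markov decision processes are EXPTIME-complete. The new step is to carry out such a computation on a fixed network, with interval windows and small numbers, by letting the equilibrium prices select which tasks interact.

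### 1.3. Novel contributions

For every fixed network, with price-taking players, linear prices and periodic external traffic, we obtain the following.

- **Independent paths.** Distance to equilibrium is controlled by the potential, with a constant independent of the number of players. Polynomial memory then suffices to follow an equilibrium, whatever the periods. For a common period, the scheme of Fele et al. (2018) settles in polynomial time.
- **Universality of dependent paths.** A single linear dependence among paths allows the equilibrium set to represent the solutions of a periodic system of linear equations in bounded variables.
- **Lower bounds for dependent paths.** Determining an equilibrium action is EXPTIME-complete. Without any complexity assumption, no deterministic multitape controller always settles in $T^{1-\alpha}\mathrm{poly}(n)$ operations. Polynomial memory suffices exactly when PSPACE = EXPTIME. For a common period, the scheme of Fele et al. (2018) can need exponentially many steps in $T$.

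Convergence always refers to distance in strategy space, as in Fele et al. (2018). The lower bounds do not apply to the weaker goal of small regret.

**Notation.** We write $\mathbb Z_T$ for the integers modulo $T$ and $\mathbf 1$ for the all-ones vector. The operations $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and $\mathrm{sat}(a)=\min(a_+,1)$ act componentwise. Distances are in the maximum norm. Constants and polynomials may depend on the network.

## 2. Infinite-time Horizon Routing Game

A *network* is a finite directed graph with a set of sender–receiver pairs, each joined by at least one path of positive length. Let $\mathcal P$ be the set of simple paths joining these pairs, and let $L$ be the link–path incidence matrix. Its columns are distinct nonzero $0/1$ vectors. The network is fixed throughout.

**Definition 1.** A *game* consists of external traffic $f:\mathbb Z\to\mathbb N^{\mathcal P}$ of period $T_0$ and of players $i=1,\dots,N$. Player $i$ has a sender–receiver pair, with path set $\mathcal P_i$, and the following integer parameters:

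- a period $T_i\ge1$ and window parameters $0\le\vartheta_i,\eta_i<T_i$;
- a rate limit $\mu_i\ge1$ and a demand $0\le D_i\le\mu_i|\mathcal P_i|(\eta_i+1)$.

For each $k\in\mathbb Z$ the player has a *task* with window $\{kT_i+\vartheta_i,\dots,kT_i+\vartheta_i+\eta_i\}$. The *coordinates* of the task are the pairs $(t,p)$ with $t$ in the window and $p\in\mathcal P_i$. A strategy $x$ is *feasible* if, for every task, the amounts $x_{i,p}(t)$ on its coordinates lie in $[0,\mu_i]$ and sum to $D_i$, and nothing else is transmitted.

The *size* $n$ of a game is the length of its description, with $f$ listed over one period and all numbers in unary. Thus every individual period is at most $n$. We put $T=\mathrm{lcm}(T_0,\dots,T_N)$ and $T_{\max}=\max_{0\le i\le N}T_i$. The set of feasible $T$-periodic strategies, regarded as functions on $\mathbb Z_T$, is denoted by $\mathcal K$.

The price of a link equals its load. Path flows and path prices are therefore
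$$y(t)=f(t)+\sum_i x_i(t),\qquad \pi(t)=L^\top L\,y(t).$$
Apart from the heterogeneous periods, this is the model simulated in Section 4 of Fele et al. (2018), with the price slope normalized to one.

### 2.1. Equilibrium Characterization

**Definition 2.** A strategy $x^*\in\mathcal K$ with prices $\pi^*$ is a *periodic equilibrium* if the schedule of every task minimizes $\sum_{(t,p)}\pi^*_p(t)x_{i,p}(t)$ among its feasible schedules, with $\pi^*$ held fixed. The set of periodic equilibria is denoted by $\mathcal W$.

This is the set to which the scheme of Fele et al. (2018) converges. Introduce the potential
$$V(x)=\tfrac12\sum_{t\in\mathbb Z_T}\|Ly(t)\|_2^2,\qquad V^*=\min_{\mathcal K}V.$$

**Lemma 3.** *The set $\mathcal W$ consists of the minimizers of $V$ on $\mathcal K$. For $x\in\mathcal K$ and $x^*\in\mathcal W$,*
$$V(x)-V^*=\sum_{i,p,t}\pi^*_p(t)\big(x_{i,p}(t)-x^*_{i,p}(t)\big)+\tfrac12\sum_t\|L(y(t)-y^*(t))\|_2^2, \tag{1}$$
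*and the first sum is nonnegative. All equilibria have the same link loads and prices.*

*Proof.* The function $V$ is convex, $\partial V/\partial x_{i,p}(t)=\pi_p(t)$, and $\mathcal K$ is a product over tasks. Definition 2 is therefore the first-order condition for a minimum. Identity (1) is the Taylor expansion of $V$ at $x^*$. Applying it to a second equilibrium gives the last claim. ∎

### 2.2. Independent Paths

**Definition 4.** The network has *independent paths* if $L$ has full column rank, and *dependent paths* otherwise.

Parallel links have independent paths, and so does a tree in which all traffic goes to the root. For such networks the following error bound, of the type introduced by Hoffman (1952), has a small constant.

**Lemma 5.** *If the paths are independent, there is a constant $C$, depending only on the network, such that*
$$\mathrm{dist}(x,\mathcal W)\le C\sqrt{T\,(V(x)-V^*)}\qquad\text{for all }x\in\mathcal K.$$

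*Proof.* Since $L$ is injective, $\mathcal W$ is the set of strategies in $\mathcal K$ with one particular flow $y^*$. Choose $x^*\in\mathcal W$ closest to $x$ in the $1$-norm.

Form a bipartite graph with the tasks on one side, the pairs $(t,p)$ on the other, and an edge for every coordinate of every task. The difference $x-x^*$ is a flow on this graph. It is conserved at the tasks and has excess $y_p(t)-y_p^*(t)$ at $(t,p)$. Decompose it into simple cycles and simple chains between nodes of opposite excess, each agreeing in sign with $x-x^*$ on every edge.

Adding one of these cycles to $x^*$ would preserve the demands and the flow $y^*$, and would give a point lying coordinatewise between $x^*$ and $x$. That point would be a closer equilibrium, so there are no cycles. The chains have total weight $\frac12\|y-y^*\|_1$. Hence
$$\|x-x^*\|_\infty\le\tfrac12\|y-y^*\|_1\le\tfrac12\sqrt{|\mathcal P|T}\,\|y-y^*\|_2 .$$
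The result follows from (1) and the injectivity of $L$. ∎

### 2.3. Dependent Paths

With dependent paths, equilibrium sets can encode the following systems.

**Definition 6.** An *elementary system* has a finite set of *names*. Each name $z$ stands for a sequence $z_k\in[0,1]$. A *literal* is a name $z$ or its complement $\bar z$, where $\bar z_k=1-z_k$. Each equation has the form
$$\sum_{u\in C}u_{k+\sigma(u)}=d(k)\qquad\text{for all }k.$$
Here $C$ is a nonempty set of literals with distinct names, $\sigma(u)\in\{0,1\}$, and $d$ is a periodic integer sequence with $0\le d\le|C|$. Let $M$ be the least common multiple of $2$ and the periods of the right-hand sides. A *solution* is an $M$-periodic assignment satisfying all equations.

**Lemma 7.** *Suppose the paths are dependent. Take a solvable elementary system with $J$ names, whose equations are divided into $r-1\ge1$ groups so that no name occurs twice in a group. Put $B=4rJ$. In time polynomial in $B$ and the largest period of a right-hand side, one can construct a game with the following properties.*

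*(i) All its periods are multiples of $2B$, and $T=MB$.*

*(ii) Its periodic equilibria are in bijection with the solutions of the system.*

*(iii) There are a path $p$ and, for each name $z$, a time $t_z$ such that under this bijection $x^*_{i,p}(t_z+kB)=\mu_i z_k$. The player $i$ depends only on $z$ and on the parity of $k$.*

The proof prescribes the prices in advance. A task must then fill the coordinates cheaper than some level and leave the dearer ones empty, so its demand becomes an equation on the coordinates priced exactly at that level. A dependence among paths lets one variable enter three such equations.

*Proof.* *Partitions.* Let $U$ be the set of $2J$ literals. We define $r$ partitions of $U$, indexed by $e\in\mathbb Z_r$, with a right-hand side $d_C$ for each class $C$ and a shift $\sigma_e(u)$ for each literal.

Partition $0$ consists of the pairs $\{z,\bar z\}$, with right-hand side $1$ and zero shifts. For $e\ne0$, each equation of group $e$ contributes two classes. One is its set $C$ of literals, with right-hand side $d$. The other is the set of their complements, with right-hand side $|C|-d$. Both use the shifts of the equation. Names absent from the group contribute pairs, as in partition $0$.

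Classes of different partitions are regarded as distinct. The system is equivalent to finding $u_k\in[0,1]$, for $u\in U$ and $k\in\mathbb Z_M$, such that
$$\sum_{u\in C}u_{k+\sigma_e(u)}=d_C(k)\qquad\text{for all }k,\ e\text{ and all classes }C\text{ of partition }e. \tag{2}$$

*Target prices.* Divide $\mathbb Z_{MB}$ into $M$ frames of $B$ consecutive time slots. In a fixed order, label the slots of frame $k$ by $(k,u,e,b)$, with $u\in U$, $e\in\mathbb Z_r$ and $b\in\{0,1\}$. Such a slot has

- *row* $u$;
- *layer* $e+b\in\mathbb Z_r$;
- *column* $(C,\;k-\sigma_e(u)\bmod 2)$, where $C$ is the class of $u$ in partition $e$.

Each index takes at most $B$ values, which we number by integers in $[0,B)$. Define $\varphi(t)\in\mathbb Z^3$ by
$$\varphi_1=\mathrm{row}-B\cdot\mathrm{layer},\qquad \varphi_2=B\cdot\mathrm{layer}-B^2\cdot\mathrm{column},\qquad \varphi_3=B^2\cdot\mathrm{column}-\mathrm{row}.$$
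These numbers sum to zero, and each determines the two indices that appear in it. The function $\varphi$ has period $2B$.

Let $p_1,\dots,p_s$ be a minimal dependent set of paths. Two distinct nonzero $0/1$ vectors are independent, so $s\ge3$. The vectors in $\ker L$ supported on this set are the multiples of one integer vector $\lambda$. Its entries $\lambda_j=\lambda_{p_j}$ are nonzero, and we take $\lambda_1>0$.

The Gram matrix of $p_1,\dots,p_s$ has range $\lambda^\perp$, which contains $(\varphi_1/\lambda_1,\varphi_2/\lambda_2,\varphi_3/\lambda_3,0,\dots,0)$. Clearing denominators in its pseudoinverse gives a fixed integer matrix $R$ and a constant $c>0$ such that the flow $R\varphi$ induces the price $c\varphi_j/\lambda_j$ on $p_j$ for $j\le3$, and the price $0$ on $p_4,\dots,p_s$.

Distinct columns of $L$ give distinct rows of $L^\top L$. We can therefore fix a positive integer vector $\bar y$ for which the entries of $L^\top L\bar y$ are pairwise distinct. Set
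$$y^\circ(t)=H\bar y+R\varphi(t),\qquad \pi^\circ(t)=L^\top L\,y^\circ(t),$$
where the integer $H$ is a sufficiently large constant times $B^3$. The sets of prices taken by different paths are then disjoint.

*Tasks.* Each task has a home path $p_j$, a set $Z$ of slots in its window and a number $d$, as follows.

| Home path | One task for each | Window | Slots in $Z$ | $d$ |
|---|---|---|---|---|
| $p_1$ | $k,u,e$ | frame $k$ | $(k,u,e,0)$ and $(k,u,e-1,1)$ | $1$ |
| $p_2$ | $k$, class $C$ of partition $e$ | frames $k,k+1$ | $(k+\sigma_e(u),u,e,0)$, $u\in C$ | $d_C(k)$ |
| $p_2$ | $k$, class $C$ of partition $e$ | frames $k,k+1$ | $(k+\sigma_e(u),u,e,1)$, $u\in C$ | $\lvert C\rvert-d_C(k)$ |
| $p_3$ | $k,u,e$ | frame $k$ | $(k,u,e,0)$ and $(k,u,e,1)$ | $1$ |
| $p_j$, $j>3$ | $k$ | frame $k$ | all of frame $k$ | $B/2$ |

In every case $Z$ is a whole level set of $\pi^\circ_{p_j}$ within the window. For $p_1$ it is determined by a row and a layer, and for $p_3$ by a row and a column. For $p_2$ it is determined by a layer and the column $(C,k\bmod2)$; the parity excludes the slots belonging to the tasks with index $k\pm1$. For $j>3$ the price is constant.

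Let $h$ be the price of $p_j$ on $Z$. Give the task the sender–receiver pair of $p_j$ and the rate limit $|\lambda_j|$. Call a coordinate *cheap*, *marginal* or *dear* according as its target price is below, equal to or above $h$. By the choice of $H$, the marginal coordinates are exactly $Z\times\{p_j\}$. By the table, each pair $(t,p_j)$ is marginal for exactly one task. The demand of the task is defined as
$$|\lambda_j|\cdot\#\{\text{cheap coordinates}\}+\lambda_jd+(\lambda_j)_-|Z|. \tag{3}$$

For $w\in[0,1]^{\mathbb Z_{MB}}$, let $x^w$ be the strategy in which each task sends $|\lambda_j|$ on its cheap coordinates, $0$ on its dear ones, and $\lambda_jw_t+(\lambda_j)_-$ on each marginal coordinate $(t,p_j)$. The rate limits hold. By (3), a task meets its demand exactly when
$$\sum_{t\in Z}w_t=d. \tag{4}$$

Define $f_p(t)$ as $y^\circ_p(t)-(\lambda_p)_-$ minus the total sent on $(t,p)$ by the tasks for which it is cheap. Only $O(B)$ tasks are open at any time, so $f\ge0$ by the choice of $H$. The path flow of $x^w$ is $y^\circ(t)+w_t\lambda$, and its prices are $\pi^\circ$.

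The windows, the levels and $f$ repeat with period $2B$. So do the demands, except that those involving a right-hand side of period $q$ repeat with period $\mathrm{lcm}(2,q)B$. The tasks can therefore be assigned to polynomially many players with these periods. This proves (i).

*Equilibria.* For the tasks on $p_1$ and $p_3$, conditions (4) say that there are numbers $u_k$ with
$$w_{(k,u,e,0)}=u_k,\qquad w_{(k,u,e,1)}=1-u_k\qquad\text{for all }e. \tag{5}$$
Given (5), the conditions for $j>3$ hold automatically, and those for $p_2$ are equivalent to (2). Thus the feasible strategies $x^w$ correspond bijectively to the solutions of the system.

Let $x^w$ be feasible, and let $x$ be another feasible schedule for one task. At prices $\pi^\circ$, its cost exceeds that of $x^w$ by $\sum(\pi^\circ-h)(x-x^w)$, summed over the coordinates of the task. Every term is nonnegative, so $x^w\in\mathcal W$. Moreover, every best response to $\pi^\circ$ agrees with $x^w$ off the marginal coordinates.

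Conversely, let $x^*\in\mathcal W$. Since the system is solvable, Lemma 3 shows that $x^*$ has link loads $Ly^\circ$ and prices $\pi^\circ$. It therefore takes the prescribed values off the marginal coordinates. Hence $y^*(t)-y^\circ(t)$ lies in $\ker L$ and is supported on $p_1,\dots,p_s$, so it equals $w_t\lambda$ for some $w_t$. The unique task for which $(t,p_j)$ is marginal sends $\lambda_jw_t+(\lambda_j)_-$ there, and its rate limit gives $w_t\in[0,1]$. Thus $x^*=x^w$, which proves (ii).

For (iii), use the path $p_1$ and the slot $(k,z,0,0)$. ∎

## 3. Receding-horizon framework

### 3.1. Control Schemes

We first recall the scheme of Fele et al. (2018, Section 4.1), which we call the *swap scheme*. It applies when all periods equal $T$. Its plan can be regarded as an element of $\mathcal K$, because rotating the prediction window only relabels time.

At each time step the players take $\gamma\ge1$ rounds of turns. On its turn, player $i$ considers certain permitted pairs of coordinates $(t,p)$, $(t',p')$ of its task. For such a pair put
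$$g=\pi_p(t)-\pi_{p'}(t'),\qquad u=x_{i,p}(t),\qquad v=\mu_i-x_{i,p'}(t').$$
The player selects a permitted pair maximizing $guv$ and moves the amount
$$\Delta=\min\Big\{\frac{g_+}{|p|+|p'|},\,u,\,v\Big\}$$
from the first coordinate to the second, where $|p|$ is the number of links of $p$. At least once per period, all pairs of its task are permitted. After the last round, the entry of the plan for the current time is implemented. Each swap satisfies
$$V(x^+)-V(x)\le-g\Delta+\tfrac12(|p|+|p'|)\Delta^2\le-\Delta^2. \tag{6}$$

To cover other schemes, whatever their horizon or degree of centralization, we use the following notion.

**Definition 8 (Controller).** A *controller* is a deterministic multitape Turing machine. It receives a game and an accuracy $\varepsilon=2^{-j}$, and writes actions $x(0),x(1),\dots$ in binary on a write-only tape. It *tracks* if there is a time $t_0$ such that, for every $t\ge t_0$, some $x^*\in\mathcal W$ satisfies $\|x(t)-x^*(t)\|_\infty\le\varepsilon$.

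Its *settling work* is the number of operations performed until $x(t_0+T_{\max})$ has been written, for the least such $t_0$. Its *memory* is the number of work cells it ever uses.

The convergence in Theorem 13 of Fele et al. (2018) implies this tracking property for every $\varepsilon$. We also consider the following problem, called ACTION. The input is a game, a player $i$, a path $p$ and a time $t$. It is promised that $x^*_{i,p}(t)$ equals $0$ in every periodic equilibrium or equals $\mu_i$ in every periodic equilibrium. One must decide which.

### 3.2. Convergence and complexity results

**Theorem 9.** *Fix a network with independent paths.*

*(a) There is a controller with memory $\mathrm{poly}(n,\log(1/\varepsilon))$ whose output belongs to $\mathcal K$ and is within $\varepsilon$ of one periodic equilibrium at all times. In particular, ACTION is in PSPACE.*

*(b) If all periods are equal then, from any initial plan in $\mathcal K$, the plans of the swap scheme stay within $\varepsilon$ of $\mathcal W$ after $\mathrm{poly}(n,\gamma,1/\varepsilon)$ time steps.*

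*Proof.* See Appendix A. ∎

**Theorem 10.** *Fix a network with dependent paths.*

*(a) ACTION is EXPTIME-complete.*

*(b) For no $\alpha\in(0,1)$ is there a controller that tracks every game to accuracy $1/4$ with settling work at most $T^{1-\alpha}\mathrm{poly}(n)$.*

*(c) A controller that tracks every game to accuracy $1/4$ with memory $\mathrm{poly}(n)$ exists if and only if PSPACE = EXPTIME.*

*(d) For infinitely many $T$ there are a game of size $\mathrm{poly}(T)$, with all periods equal to $T$, and an initial plan from which the swap scheme stays at distance at least $1/2$ from $\mathcal W$ for $2^{\Omega(T)}/\gamma$ time steps.*

*Proof.* See Appendix B. ∎

Part (b) needs no complexity assumption. It shows that, in the worst case, a controller must do nearly as much work as writing out a plan of length $T$. Part (c) allows arbitrarily long transients. Unless PSPACE = EXPTIME, it rules out every deterministic receding-horizon scheme whose window, numerical precision and working memory are polynomial in $n$.

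The controller of Theorem 9(a) never stores a plan of length $T$, but it may take exponential time for each action. It establishes the difference in memory between the two cases and is not proposed as a practical algorithm.

**Remark 11.** In the games used for Theorem 10, the equilibrium prices are the explicit sequence $\pi^\circ$, whose period $2B$ is at most $n$. The lower bounds (a)–(c) therefore persist when the exact equilibrium prices are supplied with the input.

## 4. Example

Consider two links in series, with all three sender–receiver pairs. The paths are $p_1=\{1\}$, $p_2=\{2\}$ and $p_3=\{1,2\}$, and their dependence is $\lambda=(1,1,-1)$. Every player has one path and chooses only when to transmit.

Here Lemma 7 has a planar picture. A slot is a point whose coordinates are the two link prices. The price level of a task is a vertical, horizontal or diagonal line, according to its path. The task is free to adjust its schedule only at the slots on this line.

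For a small instance, take six slots with link prices $(H+a,H+b)$, where $a$ and $b$ are distinct elements of $\{0,1,2\}$. Nine lines in the three directions meet these points, and each contains two of them. Give each line a task with $d=1$. Equations (4) then force $w=z$ at $(0,1),(1,2),(2,0)$ and $w=1-z$ at the other three slots. The equilibria form a segment, parametrized by one number $z$ shared by nine players.

**Proposition 12.** *On two links in series, Theorem 10 holds for games with $f=0$ and $\mu_i=1$ for all $i$.*

*Proof.* The rate limits in Lemma 7 are $|\lambda_j|=1$. Replace each unit of external traffic by a player with period $2B$, unit rate, unit demand and a window of one slot. This adds $O(B^4)$ players, none of which has any choice. The proofs in Appendix B are unchanged. ∎

If any one of the three sender–receiver pairs is removed, the paths become independent and Theorem 9 applies.

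## 5. Conclusions

For periodic routing games with linear prices, the rank of the link–path incidence matrix separates two regimes. With independent paths, polynomial memory suffices for arbitrary periods, and the swap scheme settles in polynomial time for a common period. With dependent paths, the swap scheme can take exponential time, and no controller avoids work nearly linear in the least common multiple of the periods.

The hard games rely on exact price ties and on very high precision. They say nothing against schemes that aim only at small regret, or against models with strictly convex private costs. It remains open whether independent paths permit a tracking controller with both polynomial memory and polynomial time per step.

## Appendix A. Proof of Theorem 9

*Part (a).* Let $\delta$ be a negative power of two, and let $\mathcal K_\delta$ consist of the strategies in $\mathcal K$ whose entries are multiples of $\delta$. Demands and rate limits are integers. An equilibrium can therefore be rounded, task by task, to a point of $\mathcal K_\delta$, changing each entry by at most $\delta$. This raises $V$ by at most $\delta T\,\mathrm{poly}(n)$. By Lemma 5, every minimizer of $V$ on $\mathcal K_\delta$ is within $\varepsilon$ of $\mathcal W$ for some $\delta$ with $\log(1/\delta)=O(\log(nT/\varepsilon))$. Note that $\log T\le\mathrm{poly}(n)$.

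It remains to output such a minimizer in polynomial space. Let the state $\xi(t)$ list, for each player, the amount sent before time $t$ in its current window. A transition chooses an action with entries in $\delta\mathbb Z$ that respects the windows and rate limits. When a window closes, the transition checks its demand and resets the corresponding entry to zero. The cost of the transition is $\frac12\|Ly(t)\|_2^2$. The elements of $\mathcal K_\delta$ are exactly the walks from time $0$ to time $T$ with $\xi(T)=\xi(0)$.

Consider the question whether some walk leads from $(t,\xi)$ to $(T,\xi')$ at total cost at most $v$. All quantities have polynomially many bits, and a walk can be guessed one step at a time. By the theorem of Savitch (1970), NPSPACE = PSPACE, so the question can be answered in polynomial space.

The controller first finds by enumeration the least cost of a closed walk and an initial state attaining it. At each step it outputs the first action after which the walk can still be closed within the remaining budget. At time $T$ it starts again. Its output is a periodic minimizer of $V$ on $\mathcal K_\delta$. Running it with $\varepsilon=1/4$ solves ACTION.

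*Part (b).* Write $K$ for quantities bounded by $\mathrm{poly}(n,\gamma)$. Since all periods are equal, $T\le n$, and all amounts, prices and values of $V$ are at most $K$.

Consider $T$ consecutive steps during which $V$ decreases by $\delta$. By (6), each of their $\gamma NT$ swaps has $\Delta\le\sqrt\delta$. Thus all amounts and prices vary by at most $K\sqrt\delta$ during these steps.

Each player has a turn at which all its pairs are permitted. The selected pair has $guv\le K\sqrt\delta$, because either $g\le0$ or one of the three factors is at most $K\Delta$. By maximality, the same bound holds for all pairs of that player. After enlarging $K$, it holds for all players and pairs at the end of the $T$ steps. Every pair with $g>0$ then satisfies
$$g\min(u,v)\le\sqrt{g\cdot guv}\le K\delta^{1/4}.$$

A best response is obtained from the current schedule by transfers over at most $K$ pairs, each of size at most $\min(u,v)$. No player can therefore gain more than $K\delta^{1/4}$ at the current prices. By convexity, $V-V^*$ is at most the sum of these gains.

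Among the first $R$ periods, one has $\delta\le K/R$. Since $V$ never increases, $V-V^*\le KR^{-1/4}$ after $R$ periods. Lemma 5 bounds the distance to $\mathcal W$ by $KR^{-1/8}$ from then on. ∎

## Appendix B. Proof of Theorem 10

Fix a multitape machine that decides a language in time $O(2^\nu)$ on inputs of length $\nu$. In three steps we construct, from an input, a game in whose equilibria a designated player repeats the verdict forever.

*Step 1: a piecewise affine recursion.* We recall the simulation of Siegelmann and Sontag (1995). With constant slowdown, each tape is replaced by two binary stacks. A stack $b_1b_2\dots$ is stored as $\xi=\sum_i(2b_i+1)4^{-i}$, and the stack operations become the following.

- The top symbol is $\mathrm{sat}(4\xi-2)$, and nonemptiness is $\mathrm{sat}(4\xi)$.
- Pushing $b$ gives $(\xi+2b+1)/4$, and popping gives $4\xi-2b_1-1$.
- A value $\xi\in[0,1]$ is multiplied by a bit $b$ through $\mathrm{sat}(\xi+b-1)$.

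Store the control state by indicator bits, and make the halting states absorbing. One step of the stack machine is then a fixed layered circuit of affine maps followed by $\mathrm{sat}$.

Close the layers into a ring, and initialize each with its value on the initial configuration. This gives a recursion $\xi_k=\mathrm{sat}(W\xi_{k-1}+c)$ with fixed rational coefficients. If there are $h$ layers, the configuration layer holds at time $k$ the configuration after $\lceil k/h\rceil$ steps.

Using $\mathrm{sat}(\xi)=\xi_+-(\xi-1)_+$ and doubling the dimension, we obtain
$$a_k=(Aa_{k-1}+\beta)_+,\qquad a_0=a^0\ge0. \tag{7}$$
Here $A$ and $\beta$ are fixed and rational, the orbit is bounded by a constant, and $a^0$ is computable from the input in polynomial time. There are a fixed linear form $\mathrm{out}$ and a constant $c_0$ such that $\mathrm{out}(a_k)\in\{0,1\}$ is the verdict for all $k\ge c_02^\nu$.

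*Step 2: a periodic linear system.* Let $q_1=2,q_2,\dots,q_\ell$ be the shortest initial list of primes whose product $M$ exceeds $c_02^\nu+1$. Then $\ell$ and $q_\ell$ are polynomial in $\nu$, and $M\le2^\nu\mathrm{poly}(\nu)$.

Introduce variables $\zeta^j_k$, prescribed to equal $1$ when $q_j$ divides $k$ and $0$ otherwise. Add a variable $\zeta_k\in[0,1]$ with
$$\zeta_k\le\zeta_k^j\quad(j=1,\dots,\ell),\qquad \zeta_k\ge\sum_j\zeta_k^j-\ell+1.$$
Then $\zeta_k$ indicates whether $M$ divides $k$. A linear inequality in bounded variables can now be imposed only for $k\equiv0$, or only for $k\not\equiv0\pmod M$, by relaxing it with a large multiple of $1-\zeta_k$ or of $\zeta_k$.

We enforce (7) through the primal and dual constraints of a discounted linear program. Fix a rational $\rho\in(0,\frac12]$ such that $\|\rho A^\top v\|_\infty\le\frac12$ whenever $0\le v\le2\cdot\mathbf 1$. The unknowns are vectors $0\le a_k\le C_1\mathbf 1$ and $0\le v_k\le2\cdot\mathbf 1$, and scalars $|g_k|\le C_2$ and $\chi_k\in[0,1]$. Here $C_1$ bounds the orbit (7), and $C_2$ is twice the maximum of $|\mathbf 1^\top a-\beta^\top v|$ over these ranges.

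For $k\not\equiv0$ impose
$$a_k\ge Aa_{k-1}+\beta,\qquad v_k\le\bar v_k:=\mathbf 1+\rho A^\top v_{k+1},\qquad g_k=\mathbf 1^\top a_k-\beta^\top v_k+\rho g_{k+1}. \tag{8}$$
For $k\equiv0$ impose
$$a_k=a^0,\quad v_k=0,\quad g_k=0,\quad g_{k+1}\le v_{k+1}^\top Aa^0,\quad \chi_k=\mathrm{out}(a_{k-1}). \tag{9}$$
Finally, impose $\chi_{k+1}=\chi_k$ for all $k$. All constraints are linear, since $a^0$ is a constant.

We claim that an $M$-periodic solution exists and that, in every such solution, $\chi$ is the verdict. For $1\le k\le M$ put $E_k=g_k-v_k^\top Aa_{k-1}$. By (9), $E_M=0$ and $E_1\le0$. For $1\le k<M$, substituting (8) gives
$$E_k-\rho E_{k+1}=a_k^\top(\bar v_k-v_k)+v_k^\top(a_k-Aa_{k-1}-\beta). \tag{10}$$
Every coordinatewise product on the right is nonnegative. Multiplying (10) by $\rho^{k-1}$ and summing gives $E_1\le0$, so all these products vanish.

Since $\bar v_k\ge\frac12\mathbf 1$, in each coordinate at least one of $\bar v_k-v_k$ and $v_k$ is positive. Each coordinate of $a_k$ therefore equals one of its two lower bounds, $0$ and $Aa_{k-1}+\beta$. Thus (7) holds for $1\le k<M$, and $\chi=\mathrm{out}(a_{M-1})$ is the verdict.

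For existence, take the orbit $a_0,\dots,a_{M-1}$ of (7) and work backwards from $v_M=0$ and $g_M=0$. Let $v_k$ equal $\bar v_k$ in the coordinates where $a_k>0$ and zero elsewhere, and define $g_k$ by (8). The bounds on $v_k$ and $g_k$ hold by the choice of $\rho$ and $C_2$. The right side of (10) vanishes, so $E_1=0$. With $\chi=\mathrm{out}(a_{M-1})$, all constraints hold.

*Step 3: an elementary system.* Elementary equations express the following:

- prescribed periodic $0/1$ sequences;
- copying within a frame or from the next frame, by $z+\bar z'=1$ with the appropriate shifts;
- addition $z''=z+z'$, by $z+z'+\bar z''=1$;
- halving, by $z=z'+z''$ together with $z'=z''$.

Copies keep the names within each equation distinct.

Rescale the variables of Step 2 to $[0,1]$, leaving $\chi$ unchanged. Write each equality as two inequalities. Write each inequality with nonnegative integer coefficients on both sides, representing constants by a variable fixed at $1$. Divide by a power $2^m$ exceeding the sum of its coefficients. Each side is then a sum of polynomially many terms $2^{-j}z$ with $j\le m$, and all partial sums lie in $[0,1]$. One further addition, with a slack variable, expresses the inequality.

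This gives a solvable elementary system of size $\mathrm{poly}(\nu)$ with the same $M$. Put each equation in its own group and apply Lemma 7. The resulting game satisfies
$$n\le\mathrm{poly}(\nu),\qquad T\le2^\nu\mathrm{poly}(\nu),\qquad T_{\max}\ge2B.$$
For a known player $i$ and path $p$, every $x^*\in\mathcal W$ satisfies
$$x^*_{i,p}(t)=\mu_i\cdot\text{verdict}\qquad\text{whenever }t\equiv t_\chi\pmod{2B}. \tag{11}$$

*Part (a).* By padding, some EXPTIME-complete language is decidable in time $O(2^\nu)$, so (11) proves hardness. For membership, a convex quadratic program with rational data can be solved exactly in time polynomial in its length (Kozlov et al., 1980). By Lemma 3, an equilibrium can therefore be computed in time $\mathrm{poly}(n,T)\le2^{\mathrm{poly}(n)}$.

*Part (b).* The time hierarchy theorem for multitape machines (Hennie and Stearns, 1966) gives a language decidable in time $O(2^\nu)$ but not in time $O(2^{(1-\alpha/2)\nu})$. Suppose the controller exists. Construct the game for an input of this language, and run the controller for its claimed bound on the settling work.

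By then it has written all actions up to time $t_0+2B$ at least. The last completed action at a time $t\equiv t_\chi\pmod{2B}$ therefore has $t\ge t_0$. By (11), comparing its entry $(i,p)$ with $1/2$ gives the verdict. The total time is $2^{(1-\alpha)\nu}\mathrm{poly}(\nu)$, a contradiction.

*Part (c).* A controller with polynomial memory has at most $2^{\mathrm{poly}(n)}$ configurations. Its output is therefore periodic from a known time $t_1=2^{\mathrm{poly}(n)}$ onwards. Choose the first $t\ge t_1$ with $t\equiv t_\chi\pmod{2B}$. The action $x(t)$ recurs at arbitrarily late times in the same residue class, so tracking and (11) show that it reveals the verdict. Simulating the controller up to time $t$ takes polynomial space. Applied to an EXPTIME-complete language, this gives PSPACE = EXPTIME.

Conversely, take the equilibrium computed by a fixed algorithm as in part (a), and round its entries to multiples of $1/4$. Each bit of the result is an EXPTIME predicate of the game, the time modulo $T$ and the position of the bit. If PSPACE = EXPTIME, a controller can evaluate these predicates with polynomial memory.

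*Part (d).* For $m\ge2$, consider the elementary system with names $z^0,\dots,z^m,\hat z^1,\dots,\hat z^m$, zero shifts, and equations
$$z^{j-1}=z^j+\hat z^j,\qquad \hat z^j=z^j\quad(1\le j\le m),\qquad z^m=0.$$
Its only solution is zero. Four groups suffice: the additions with even $j$, those with odd $j$, the copies, and the last equation. Lemma 7, with $r=5$ and $M=2$, gives a game with a unique equilibrium $x^*$ and common period $T=40(2m+1)$.

The assignment $z^j=\hat z^j=2^{-j}$ violates only the last equation. Define $w$ from it by (5). The strategy $x^w$ meets all demands except those of eight tasks, namely the tasks on $p_2$ for the classes $\{z^m\}$ and $\{\bar z^m\}$. Each of these has a single marginal coordinate. Reset it to its equilibrium value, a change of $|\lambda_2|2^{-m}$, and call the result $x^0\in\mathcal K$.

The strategies $x^0$ and $x^*$ agree off the marginal coordinates and meet the same demands, so the first sum in (1) vanishes. Their link loads differ by $O(2^{-m})$ in eight slots. Hence $V(x^0)-V^*=O(4^{-m})$. On the other hand, they differ by at least $1$ in a coordinate representing $z^0$.

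By (6) and the Cauchy–Schwarz inequality, $S$ swaps move this coordinate by at most $\sqrt{S\,(V(x^0)-V^*)}$. Moving it by $1/2$ requires $S=\Omega(4^m)$. There are $\gamma N=\gamma\,\mathrm{poly}(T)$ swaps per time step, which proves the claim. ∎
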